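\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\nest}{n_{\mathrm{est}}}
\newcommand{\nrec}{n_{\mathrm{rec}}}
\newcommand{\eps}{\varepsilon}

\title{Warm-Start Library Recovery from Hoeffding's Inequality:\\ a Short Proof of the Amortized Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a stream keeps returning to the same few regimes, a learner that stores them should pay for
estimation once per regime. Lou (2026) quantified this for $R$ blocks drawn from $K$ laws on $D$ symbols,
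pairwise $\Delta$ apart in total variation. At tolerance $\eps<\Delta/2$, a warm-start library learner has
recovery cost $O(KD/\eps^2+(R-K)\log K/\Delta^2)$, against $\Theta(RD/\eps^2)$ for a memoryless one. We
give a short proof of this separation, lower bound included, that imports nothing beyond Hoeffding's
inequality. Prototypes are compared through the frequency of a single set, and the novelty decision is
postponed to the end of the block. These two choices remove sequential testing from the argument. The
proof needs no lower bound on symbol probabilities, and its constants are absolute throughout the range
$\eps<\Delta/2$.

We state explicitly the confidence level and block length that the original theorem leaves implicit. The
same lemmas also bound the expected sum of first hitting times. For that quantity the memoryless lower
bound requires a condition on the dimension, and we show that it is false without one.
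\end{abstract}

\section{Introduction}
A learner that has met a regime before only has to identify it. Identification is cheaper than estimation
for a reason that comes down to counting. To estimate a law on $D$ symbols in total variation, one needs
accurate frequencies for all $2^D$ sets of symbols. To pick it out among $K$ separated candidates, one
needs accurate frequencies for $K-1$ sets, one per rival. A union bound charges the logarithm of the number
of sets, which gives $D/\eps^2$ samples for the first task and $\log K/\Delta^2$ for the second.

Lou's separation theorem \cite[Theorem~2]{lou} accumulates this difference along a stream. Its proof, the
only one we know, handles recognition by a multihypothesis sequential probability ratio test
\cite{dtv}. That route goes through stopping times, Wald's identity, overshoot bounds and Pinsker's
inequality. It assumes interior support, and it needs a further lemma to pass from true laws to estimated
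prototypes. The memoryless lower bound is quoted from minimax theory \cite{tsybakov}.

\paragraph{What is claimed.}
The counting argument above suffices for the whole upper bound, including the construction of the library
from data. The lower bound follows from the same tail inequality and one use of Cauchy--Schwarz. Together
they give the separation for all $R\ge K$ and $\eps<\Delta/2$, against every memoryless learner
(Theorem~\ref{thm:sep}).

\paragraph{What is not claimed.}
The model and the theorem are Lou's, and the individual devices are classical (\S\ref{sec:related}). We do
not revisit the other results of \cite{lou}, on tightness of recognition, Bayesian baselines and autonomous
segmentation. The separation does not depend on them.

\section{Setup}\label{sec:setup}
Fix $D,K\ge2$ and a confidence parameter $0<\delta\le1/40$, treated as a constant in asymptotic notation.
For laws on $[D]=\{1,\dots,D\}$ we have $\TV(p,q)=\max_A\,(p(A)-q(A))=\frac12\|p-q\|_1$. Logarithms are
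natural. We use Hoeffding's inequality \cite[Theorem~2]{hoeffding} in the following form. If $Z$ is a sum
of $n$ independent variables, each confined to an interval of length $a$, then
\begin{equation}\label{eq:H}
\Pr(Z\le\E Z-y)\le e^{-2y^2/(na^2)}\qquad(y>0).
\end{equation}

\begin{definition}[Recurring-regime stream]\label{def:stream}
A stream has $R$ independent blocks. Block $b$ consists of $L_b$ i.i.d.\ draws from one of at most $K$
laws, the \emph{regimes}, any two of which are at distance at least $\Delta$. The schedule and the lengths
are fixed in advance and hidden from the learner. A block is a \emph{recurrence} if its regime has appeared
earlier, and a \emph{first occurrence} otherwise. Within a block, $\theta$ is the active regime, $h_t$ is
the normalized histogram of the first $t\ge1$ symbols, and $\hat p_t$ is the learner's output after them.
\end{definition}

\begin{definition}[Learners]\label{def:learners}
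A \emph{memoryless} learner $M_0$ is any estimator, possibly randomized, restarted in each block. The
\emph{library} learner $W$ runs a copy of $M_0$ and has a handover time $s$. It keeps an initially empty
list of prototypes, each a histogram stored with its sample size.
\begin{enumerate}
\item \emph{Recognize.} For each pair of prototypes $q,q'$, fix a set $A$ with $|q(A)-q'(A)|=\TV(q,q')$.
Their \emph{duel} at time $t$ goes to the one whose mass on $A$ is nearer to $h_t(A)$, with ties going to
the older. Retrieve the prototype that wins all its duels, or any prototype if none does.
\item \emph{Warm-start.} For $t\le s$, output $\hat p_t=(nq+th_t)/(n+t)$, where $q$ is the retrieved
prototype and $n$ is its sample size. For $t>s$, or if the library is empty, copy the output of $M_0$.
\item \emph{Append.} When the block ends, declare it novel if its histogram is more than $\eps$ from every
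prototype, and in that case append the histogram.
\end{enumerate}
\end{definition}
The warm start has a finite pseudo-count and stored entries are never changed, as
\cite[Definition~2]{lou} requires.

\paragraph{Standing assumptions.} All streams below satisfy three conditions.
\begin{center}
\small
\begin{tabular}{cll}
\hline
 & Assumption & Role\\
\hline
(A1) & the learner is told where blocks begin and end & Definition~\ref{def:learners}\\
(A2) & $0<\eps<\Delta/2$ & keeps prototypes apart\\
(A3) & $L_b\ge L:=24\,(D+\log(R/\delta))/\eps^2$ & makes full-block histograms accurate\\
\hline
\end{tabular}
\end{center}
The first two are hypotheses of Lou's theorem. The third quantifies its tacit premise that blocks last long
enough for the library to be built correctly (Remark~\ref{rem:length}).

Recovery times are random, whereas the bounds in \cite{lou} are sums of worst-case sample complexities at
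confidence $1-\delta$. The next definition spells out that accounting, using the notion of recovery of Zhou
et al.\ \cite{zhou}. The random times themselves are treated in \S\ref{sec:hit}.

\begin{definition}[Recovery cost]\label{def:cost}
A learner \emph{recovers by time $n$} in a block if $\Pr(\TV(\hat p_t,\theta)>\eps)\le\delta$ at every time
$t\ge n$ of that block. A first occurrence is charged the least $n\ge1$ by which the learner recovers in
all first occurrences of all streams. Recurrences are charged in the same way, and $\Cost$ is the total
charge.
\end{definition}
Any law can fill a stream by itself. So $M_0$ is charged the same amount in every block, namely its sample
complexity over all laws. We call this number $\nest$ and assume that it is finite.

\section{The estimation primitive}\label{sec:est}
Put $d=\lfloor D/2\rfloor$ and $n_0=\lfloor d/(512\eps^2)\rfloor$.

\begin{lemma}[Accuracy of the histogram, {\rm folklore}]\label{lem:hist}
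For $y>0$, $\Pr(\TV(h_t,\theta)\ge y)\le2^De^{-2ty^2}$.
\end{lemma}

\begin{lemma}[No estimator is accurate early]\label{lem:lower}
Let $\mu$ be a law with $\mu(x)\ge\max\{1/4,2\eps\}/d$ for $x\le2d$. Draw $v$ uniformly from $\{\pm1\}^d$
and put
\[
\theta_v=\mu+\xi_v,\qquad \xi_v=\frac{2\eps}{d}\,(v_1,-v_1,\dots,v_d,-v_d),
\]
padding $\xi_v$ with a zero if $D$ is odd. Any estimate $\hat p$ computed from $t\le n_0$ draws from
$\theta_v$ satisfies $\Pr(\TV(\hat p,\theta_v)\le\eps)\le e^{-d/32}$.
\end{lemma}

\begin{corollary}\label{cor:m0}
Every memoryless learner has $\nest\ge n_0+1>D/(1536\eps^2)$. The histogram has
$\nest\le\lceil(D+\log(1/\delta))/(2\eps^2)\rceil$.
\end{corollary}

\section{Recognition decoupling}\label{sec:rec}
A duel sees a prototype only through its mass on one set, and total variation controls the error in that
mass. Estimated prototypes therefore need no separate treatment.

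\begin{lemma}[Recognition by duels]\label{lem:duel}
Fix a library whose prototypes belong to distinct regimes, each lying within $\Delta/8$ of its regime. If
the active regime has a prototype, that prototype is retrieved at time $t$ with probability at least
$1-Ke^{-t\Delta^2/8}$.
\end{lemma}

The append rule produces such a library with high probability, which gives the only estimate on $W$ that
we need.

\begin{lemma}[Error on a recurrence]\label{lem:recur}
At every time $t\le s$ of a recurrence, the output of $W$ satisfies
\[
\Pr\big(\TV(\hat p_t,\theta)>\eps\big)\le Ke^{-t\Delta^2/8}+\frac{\delta}{2R^2}.
\]
\end{lemma}

\section{The amortized separation}\label{sec:sep}
\begin{theorem}[Recovery-cost separation; {\cite[Theorem~2]{lou}}]\label{thm:sep}
Let $M_0$ be any memoryless learner, let $W$ have handover time $s=\nest-1$, and put
$\nrec=\lceil8\log(2K/\delta)/\Delta^2\rceil$. On a stream with $K$ regimes and $R\ge K$ blocks,
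\[
\Cost(W)\le K\nest+(R-K)\nrec,\qquad
\Cost(M_0)-\Cost(W)\ge(R-K)(\nest-\nrec).
\]
Here $\nrec=O(\log K/\Delta^2)$ and $\nest=\Omega(D/\eps^2)$. For the histogram, or any other rate-optimal
$M_0$, we have $\nest=\Theta(D/\eps^2)$, and the gap is then $(R-K)\,\Theta(D/\eps^2)(1-o(1))$ when
$D\Delta^2/\eps^2\gg\log K$.
\end{theorem}
The guaranteed gap thus scales with the dimension and with $R/K-1$. It disappears once $\nrec\ge\nest$,
as happens when $\Delta$ is small relative to $\eps\sqrt{\log K/D}$.

\subsection{Supplement: expected hitting times}\label{sec:hit}
Let $T_b$ be the first time in block $b$ at which $\TV(\hat p_t,\theta)\le\eps$, or $L_b$ if there is none.
The total $T=\sum_bT_b$ is the random cost of \cite[Definition~1]{lou}, censored at block ends. Summing the
lemmas over $t$ bounds its mean, with no confidence factor. Theorem~\ref{thm:sep} does not use this result.

\begin{proposition}[Separation of hitting times]\label{prop:hit}
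Let $W$ have handover time $s=n_0$, and fix a schedule that visits $K$ regimes.
\begin{enumerate}
\item[(a)] If $M_0$ is the histogram, then for every choice of regimes
\[
\E\,T(W)=O\big(KD/\eps^2+(R-K)\log K/\Delta^2\big).
\]
\item[(b)] Suppose that $\eps\le1/8$ and that some $K$ laws on $[D]$ are pairwise at least $2\Delta$ apart.
Put $\beta=n_0e^{-d/32}$ and $N=\sum_bL_b$. There is a random choice of $\Delta$-separated regimes under
which every $M_0$ satisfies $\E\,T(M_0)\ge(1-\beta)Rn_0$ and
\[
\E\,[T(M_0)-T(W)]\ge(R-K)\big(n_0/2-O(\log K/\Delta^2)\big)-\beta N.
\]
\end{enumerate}
All implied constants are absolute.
\end{proposition}
The remainder $\beta N$ is at most $1$ on streams of length up to $e^{d/64}$. On longer streams, part (a)
and the first bound in (b) still give a gap of the same order for the histogram-based $W$, provided that
$D/\log(1/\eps)$ and $R/K$ exceed a large constant.

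\section{Related work and differentiation}\label{sec:related}
The closest work is \cite{lou}, from which we keep the split into first occurrences and recurrences. The
warm start weighted by a prototype's own count also comes from there. The two proofs differ as follows.
\begin{center}
\small
\begin{tabular}{lll}
\hline
Step & Lou \cite{lou} & Here\\
\hline
recognition & sequential test, Wald, overshoot, Pinsker & \eqref{eq:H} on $K-1$ sets\\
estimated prototypes & separate lemma, applied with $\eps=o(\Delta)$ & same step, all $\eps<\Delta/2$\\
support condition & $p_{\min}>0$ & none\\
novelty decisions & not analyzed & triangle inequality\\
memoryless lower bound & quoted minimax rate & \eqref{eq:H} and Cauchy--Schwarz\\
\hline
\end{tabular}
\end{center}

Replacing the likelihood ratio also closes a gap. Lemma~3 of \cite{lou} applies the analysis of the
sequential test to estimated prototypes, but that analysis assumes that the data are drawn from a
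prototype. Closeness in total variation does not make up for this. Take $\theta=(\gamma,1-\gamma)$ with
$\gamma$ small, its prototype $(p,1-p)$ with $0<p<\gamma$, and the rival $(\frac12,\frac12)$. The prototype
is within $\gamma$ of $\theta$. Yet the drift $\gamma\log(2p)+(1-\gamma)\log(2-2p)$ of the log-likelihood
ratio is negative for small $p$, so the evidence accumulates in favor of the rival.

The duel is the Scheff\'e test of Devroye and Lugosi \cite[Chapter~6]{dl}, which builds on Yatracos
\cite{yatracos}, and Lemma~\ref{lem:duel} is its usual analysis specialized to separated candidates.
Lemma~\ref{lem:hist} and its proof are standard \cite{weissman,canonne}. The paired perturbation in
Lemma~\ref{lem:lower} is the familiar hypercube family (see, e.g., \cite{paninski}). Bounding the success
probability by a divergence and a small-ball probability is a known alternative to Fano's inequality
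\cite{cgz,evg}.

Clustering past tasks and then identifying the current one is an established scheme in multi-task
reinforcement learning, due to Brunskill and Li \cite{bl}. Nguyen and Mehta \cite{nm} treat adversarial
schedules. Their hard instances join a part that separates the tasks to a part that is hard to learn, as
ours do in Proposition~\ref{prop:hit}(b). Our contribution is to arrange these tools so that Lou's theorem
needs no stopping rule and no early test for novelty.

\section{Threats and scope}\label{sec:scope}
\begin{remark}[Block length]\label{rem:length}
Lou's theorem names no block length. Its proof assumes that every first occurrence yields an accurate
prototype and that all $R$ novelty decisions are right. Up to a constant, (A3) is the histogram's sample
bound at failure probability $\delta/R$, and it lets us prove both facts. The term $\log R$ does not enter
any cost. If correct novelty decisions are granted, the union bound in Lemma~\ref{lem:recur} runs over at
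most $K+1$ histograms, and Theorem~\ref{thm:sep} holds with $K$ in place of $R$ in (A3).
\end{remark}

\begin{remark}[The lower bound is worst-case]
As in \cite{lou}, the memoryless cost refers to hard regimes, since the histogram learns a point mass from
one symbol. Restricting Definition~\ref{def:cost} to streams with exactly $K$ regimes leaves $\nest$
unchanged whenever some $K$ laws are pairwise $2\Delta$ apart. Indeed, any law is closer than $\Delta$ to at
most one of them and can take its place.
\end{remark}

\begin{remark}[Hitting times in low dimension]
For $D=2$, a learner can ignore the data and sweep its first coordinate through $[0,1]$ in steps of $\eps$.
It comes within tolerance after at most $\lceil1/\eps\rceil$ steps. The bound
$\E\,T(M_0)=\Omega(RD/\eps^2)$ therefore cannot hold for all memoryless learners and all $D,\eps$, and a
correction such as $\beta$ in Proposition~\ref{prop:hit}(b) is unavoidable. We have not tried to optimize
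the other conditions in (b). Theorem~\ref{thm:sep} needs none of them.
\end{remark}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:hist}]
The event requires $h_t(A)\le\theta(A)-y$ for one of the $2^D$ sets $A$. By \eqref{eq:H} with $a=1/t$, each
set contributes at most $e^{-2ty^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
First fix a law $p$. Since $\TV(\theta_v,\theta_{-v})=4\eps$, the triangle inequality gives
$\E\,\TV(p,\theta_v)\ge2\eps$. Up to an additive constant, $\TV(p,\theta_v)$ is a sum of $d$ independent
terms, one for each pair of symbols, and flipping $v_i$ changes the $i$th term by at most $4\eps/d$. So
\eqref{eq:H} gives
\[
\Pr(\TV(p,\theta_v)\le\eps)\le e^{-d/8}.
\]
Now let $Q$ be the experiment in which the draws $X_1,\dots,X_t$ come from $\mu$. Under $Q$ the estimate is
independent of $v$, so the event $F=\{\TV(\hat p,\theta_v)\le\eps\}$ has $Q(F)\le e^{-d/8}$. The true
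experiment has density $\Lambda=\prod_j\theta_v(X_j)/\mu(X_j)$ with respect to $Q$, and
\[
\E_Q\Lambda^2=\Big(1+\sum_{x\le2d}\frac{(2\eps/d)^2}{\mu(x)}\Big)^t\le(1+32\eps^2)^t\le e^{d/16}.
\]
By Cauchy--Schwarz, $\Pr(F)=\E_Q[\Lambda\mathbf 1_F]\le(e^{d/16}e^{-d/8})^{1/2}=e^{-d/32}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:m0}]
The upper bound is Lemma~\ref{lem:hist} with $y=\eps$. For the lower bound, let $1\le t\le n_0$. We find a
law on which $\hat p_t$ is within $\eps$ with probability less than $1-\delta$. If $\eps\le1/4$,
Lemma~\ref{lem:lower} with $\mu$ uniform on $[2d]$ provides one, since $e^{-1/32}<39/40$.

If $1/4<\eps<1/2$, then $t\le D/64$, so $[D]$ contains $k=8t$ disjoint quadruples. Let $\theta$ be uniform
on a set $S$ made of one independent uniform symbol from each. Then
$1-\TV(\hat p_t,\theta)=\sum_{x\in S}\min\{\hat p_t(x),1/k\}$. The quadruples that were sampled contribute
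at most $t/k=1/8$. Given the sample, each symbol of the other quadruples lies in $S$ with probability
$1/4$, so these contribute at most $1/4$ in expectation. By Markov's inequality the sum exceeds $1/2$ with
probability at most $3/4$, which suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:duel}]
Let $q$ be the prototype of $\theta$, let $q'$ be a rival, and let $A$ be the set of their duel.
Complementing $A$ does not change the duel, so we may assume $q(A)-q'(A)=\TV(q,q')\ge3\Delta/4$. Then $q$
can lose only if
\[
h_t(A)\le\frac{q(A)+q'(A)}2\le q(A)-\frac{3\Delta}8\le\theta(A)-\frac\Delta4.
\]
By \eqref{eq:H} this has probability at most $e^{-t\Delta^2/8}$, and there are fewer than $K$ rivals.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recur}]
Let $\bar h$ be the histogram that pools the first occurrence of $\theta$ with the $t$ current symbols.
Together with the histograms of the earlier blocks, this makes at most $R$ histograms, each of at least $L$
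i.i.d.\ draws. By Lemma~\ref{lem:hist}, all are within $\eps/4$ of their regimes, except with probability
at most $R\,2^De^{-L\eps^2/8}\le\delta/(2R^2)$.

Condition on any outcome of the earlier blocks in which their histograms are this accurate. Two of these
histograms are within $\eps/2$ if they share a regime, and at least $\Delta-\eps/2>\eps$ apart otherwise.
By induction over blocks, the library holds exactly the histograms of the first occurrences so far. The
current block is independent of the earlier ones and $\eps/4<\Delta/8$, so Lemma~\ref{lem:duel} applies.
The right prototype is retrieved except with probability $Ke^{-t\Delta^2/8}$, and then $\hat p_t=\bar h$.
Adding the two failure probabilities gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
From time $\nest$ on, $W$ copies $M_0$, so it recovers by time $\nest$ in every block. On a recurrence,
Lemma~\ref{lem:recur} bounds the failure probability by $\delta/2+\delta/2$ at the times
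$\nrec\le t<\nest$ as well, so $W$ recovers by time $\nrec$. Sum over the $K$ first occurrences and the
$R-K$ recurrences, and subtract from $\Cost(M_0)=R\nest$. Corollary~\ref{cor:m0} gives the order of
$\nest$, and hence $\nrec/\nest=O(\eps^2\log K/(D\Delta^2))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hit}]
We use $\E\,T_b=\sum_{t\ge0}\Pr(T_b>t)$. Comparison with an integral gives
$\sum_{t\ge1}\min\{1,Be^{-ct}\}\le(1+\log B)/c$ for $B\ge1$ and $c>0$. Hence the nonincreasing functions
\[
f(t)=\min\{1,2^De^{-2t\eps^2}\},\qquad g(t)=\min\{1,Ke^{-t\Delta^2/8}\}+R^{-2}
\]
satisfy, for every $n\ge0$,
\begin{equation}\label{eq:sums}
\sum_{t\ge1}\sqrt{f(t)}\le\frac D{\eps^2},\qquad
\sum_{0\le t<n}\sqrt{g(t)}\le m+\frac nR,\qquad\text{where } m=1+\frac{16+8\log K}{\Delta^2}.
\end{equation}
On a recurrence and for $t\le s$, Lemma~\ref{lem:recur} bounds $\Pr(T_b(W)>t)$ by $g(t)$. As a probability
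is at most its square root, $\sqrt{g(t)}$ is also a bound.

\emph{(a)} For $t>s$, Lemma~\ref{lem:hist} gives $\Pr(T_b>t)\le f(t)$ in every block. A first occurrence
therefore has $\E\,T_b\le s+1+D/\eps^2$. On a recurrence the same probability is also at most $g(s)$, hence
at most $\sqrt{g(s)f(t)}$. Since $g$ is nonincreasing and $s+1=\Theta(D/\eps^2)$,
\[
\E\,T_b\le\sum_{t=0}^{s}\sqrt{g(t)}+\frac D{\eps^2}\sqrt{g(s)}
=O\Big(\sum_{t=0}^{s}\sqrt{g(t)}\Big)=O\Big(m+\frac D{R\eps^2}\Big).
\]
Summing over blocks proves (a).

\emph{(b)} Let $w_1,\dots,w_K$ be the given laws and let $u$ be uniform on $[2d]$. Draw a single $v$ and
take the regimes $(w_r+u)/2+\xi_v$. They are $\Delta$-separated for every $v$. Since $M_0$ sees one block
at a time, Lemma~\ref{lem:lower} applies in each block with $\mu=(w_r+u)/2$. A union bound over $t$ gives
$\Pr(T_b(M_0)\le s)\le\beta$, which proves the first bound.

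For the second, give $M_0$ and its copy inside $W$ the same random choices. Then in every block
\[
T_b(M_0)-T_b(W)\ge s-\min\{T_b(W),s\}-L_b\,\mathbf 1\{T_b(M_0)\le s\}.
\]
Indeed, if $T_b(M_0)>s$, then $T_b(W)\le T_b(M_0)$ because $W$ copies $M_0$ after time $s$. Otherwise the
right side is at most $-T_b(W)$, because $L_b\ge\max\{T_b(W),s\}$. The term $s-\min\{T_b(W),s\}$ is never
negative. On a recurrence we have $R\ge2$, so by \eqref{eq:sums} its mean is at least $s-m-s/R\ge s/2-m$.
Take expectations and sum over blocks.
\end{proof}

\paragraph{Proof status.}
Theorem~\ref{thm:sep} rests on Lemmas~\ref{lem:hist}--\ref{lem:recur} and Corollary~\ref{cor:m0}, all
proved above from \eqref{eq:H} and elementary inequalities. No statement of \cite{lou} is used in any
proof.

\end{document}
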